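\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bta}{\boldsymbol{\tau}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}

\title{A short proof of uniform ergodicity of block slice samplers\\
for constrained Bayesian GLMMs and GAMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized linear mixed models (GLMMs) and generalized additive models (GAMs)
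with linear inequality and shape constraints can be fitted by a block slice
sampler. Ren, Morris and Barnett proved that this sampler is uniformly ergodic,
using separate estimates for its truncated normal, uniform and truncated gamma
updates. We give a short, self-contained proof that treats the slice variables
and the random effect precisions alike. Each enters the posterior through a
nonincreasing weight between zero and one, so Chebyshev's covariance inequality
bounds the transition density below by a multiple of the posterior itself. No
normal or gamma integral has to be evaluated. The resulting convergence bound is
at least as strong as the original one, and it requires neither convexity of the
cumulant function nor the original lower bound on the gamma shape. Finiteness of
the posterior moment generating function follows from the same factorization.
\end{abstract}

\section{Introduction}

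Scientific knowledge about a regression function often takes the form of a
constraint. A baseline odds function, for instance, must increase with time,
which can be enforced by giving an I-spline basis nonnegative coefficients
\citep{ramsay}. Smoothness can be imposed by treating spline coefficients as
random effects \citep{wand}. Together these devices lead to generalized linear
mixed models (GLMMs) and generalized additive models (GAMs) whose coefficients
lie in a polyhedron. For constrained generalized linear models, \citet{ghosal}
gave a uniformly ergodic slice sampler, with auxiliary variables of the kind used
by \citet{damien}. \citet{ren} developed a block slice sampler that also
accommodates random effects with unknown precisions.

The main theorem of \citet{ren} is that their sampler is uniformly ergodic. Their
proof follows the analysis of the P\'olya-Gamma sampler for mixed models by
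\citet{wang}, which builds on \citet{choi}. It controls the truncated normal
density through matrix inequalities, integrates out the slice variables by
Theorem~7 of \citet{mira}, bounds a ratio of incomplete gamma functions by
differentiation, and then normalizes the resulting lower bound. More recently,
\citet{brown} simplified the analysis of related samplers by combining a uniform
drift condition with a local minorization, which together minorize the two-step
kernel. They also gave a qualitative criterion for two-variable Gibbs samplers.

We prove the theorem of \citet{ren} from one elementary fact: two nonincreasing
functions of a random variable have nonnegative covariance. This is Chebyshev's
inequality \citep{hardy}, and the product form that we use is a special case of
the inequality of \citet{harris}. It gives a global one-step minorization
directly, with no drift function, no local estimate and no special function.

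Two ingredients come from earlier work. Comparison with the normal distribution
at the smallest permitted precision is taken from \citet{wang} and \citet{ren}.
Minorization by the target is familiar for independence samplers
\citep{mengersen} and slice samplers \citep{mira}; without random effects, our
bound reduces to that of \citet{mira}. Our contribution is the observation that a
precision parameter has the same monotone structure as a slice variable, so that
one inequality handles both.

\section{Methods}

\subsection{Constrained Bayesian GLMMs and GAMs}

Let $\bet=(\bbe^\top,\bu_1^\top,\dots,\bu_J^\top)^\top\in\R^d$ consist of fixed
effects $\bbe$ and random effects $\bu_j\in\R^{q_j}$. Given responses
$\by\in\R^N$ and a design matrix $\bM$ with rows $\bmm_i^\top$, the likelihood is
proportional to
\[
\exp(\by^\top\bM\bet)\prod_{i=1}^N\ell_i(\bet),
\qquad \ell_i(\bet)=\exp\{-\xi_i(\bmm_i^\top\bet)\},
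\]
where each $\xi_i:\R\to\R$ is Borel measurable. The coefficients are restricted
to a nonempty polyhedron $\cC=\{\bet:\mathbf{R}\bet\ge\mathbf{c}\}$. Densities in
$\bet$ refer to Lebesgue measure on the affine hull of $\cC$, so equality
constraints are allowed.

The normal prior kernel has mean $\bb=(\boldsymbol{\mu}^\top,\mathbf{0}^\top)^\top$,
which is zero in the random effect coordinates, and precision
\[
\bA(\bta)=\boldsymbol{\Sigma}^{-1}\oplus\tau_1\mathbf{I}_{q_1}\oplus\cdots
\oplus\tau_J\mathbf{I}_{q_J},
\]
with $\boldsymbol{\Sigma}$ positive definite. Fix $\tau_0>0$, and write
$\mathrm{TG}(a,b,\tau_0)$ for the distribution with density proportional to
$\tau^{a-1}e^{-b\tau}\I(\tau\ge\tau_0)$. The $\tau_j$ have independent
$\mathrm{TG}(a_0,b_0,\tau_0)$ priors, and we set $s_j=a_0+q_j/2$. The model of
\citet{ren} has $J=2$ and $q_1=q_2=M+2$, with the constraint $\bu_1\ge\mathbf{0}$
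and any linear constraints on $\bbe$.

\subsection{Block slice sampler}

With slice variables $\bom=(\omega_1,\dots,\omega_N)$, the target of the sampler
is
\begin{equation}\label{joint}
\begin{split}
\pi(\bet,\bom,\bta\mid\by)\propto{}&
\exp\Big\{\by^\top\bM\bet-\tfrac12(\bet-\bb)^\top\bA(\bta)(\bet-\bb)\Big\}\,
\I(\bet\in\cC)\\
&\times\prod_{i=1}^N\I\{0<\omega_i\le\ell_i(\bet)\}
\prod_{j=1}^J\tau_j^{s_j-1}e^{-b_0\tau_j}\I(\tau_j\ge\tau_0).
\end{split}
\end{equation}
This is the augmented posterior of \citet{ren} under their constraints, and we
take it as the definition of the target for general $\cC$. The sampler alternates
between the conditionals of $(\bom,\bta)$ and of $\bet$. From the current state
$\bet'$, it draws the $\omega_i$ and $\tau_j$ independently, and then the next
state $\bet$:
\begin{equation}\label{sampler}
\begin{aligned}
\omega_i\mid\bet'&\sim\mathrm{U}\big(0,\ell_i(\bet')\big),\\
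\tau_j\mid\bet'&\sim\mathrm{TG}\big(s_j,\,b_0+\|\bu_j'\|^2/2,\,\tau_0\big),\\
\bet\mid\bom,\bta&\sim
\mathrm{N}\big(\bb+\bA(\bta)^{-1}\bM^\top\by,\,\bA(\bta)^{-1}\big)
\text{ restricted to }\cC_{\bom},
\end{aligned}
\end{equation}
where $\cC_{\bom}=\{\bet\in\cC:\omega_i\le\ell_i(\bet)\text{ for all }i\}$ is the
slice.

Put $\bA_0=\bA(\tau_0,\dots,\tau_0)$, which is positive definite, and let $g$ be
the truncated normal probability density
\[
g(\bet)\propto
\exp\Big\{\by^\top\bM\bet-\tfrac12(\bet-\bb)^\top\bA_0(\bet-\bb)\Big\}\,
\I(\bet\in\cC).
\]
If the slice has measure zero, we agree to draw $\bet$ from $g$. This convention
is not needed when the $\xi_i$ are convex, as in \citet{ren}. They are then
continuous, so the slice almost surely contains a neighborhood of $\bet'$ in the
convex set $\cC$, and such a neighborhood has positive measure.

\section{Uniform ergodicity and the central limit theorem}

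Write $\bv=(\bom,\bta)$. The successive values of $\bet$ form a Markov chain
$\Psi$ on $\cC$, with kernel $K$ and transition density
\[
k(\bet\mid\bet')=\int\pi(\bet\mid\bv,\by)\,\pi(\bv\mid\bet',\by)\,d\bv .
\]
Both steps draw from conditionals of \eqref{joint}, so the posterior $\Pi$, with
density $\pi(\bet\mid\by)$, is invariant.

Let $\nu$ be the density of $\bv$ under which all coordinates are independent,
with $\omega_i\sim\mathrm{U}(0,1)$ and $\tau_j\sim\mathrm{TG}(s_j,b_0,\tau_0)$.
Write $\E_\nu$ for expectation under $\nu$, and define
\begin{equation}\label{weight}
w_{\bet}(\bv)=\prod_{i=1}^N\I\{\omega_i\le\ell_i(\bet)\}
\prod_{j=1}^Je^{-(\tau_j-\tau_0)\|\bu_j\|^2/2},
\qquad
\delta=\int_{\cC}g(\bet)\,\E_\nu(w_{\bet})\,d\bet .
\end{equation}

\begin{theorem}\label{thm1}
Let $a_0,b_0>0$, and suppose that $\xi_i(\bmm_i^\top\bet)\ge0$ for every $i$ and
every $\bet\in\cC$. Then $0<\delta\le1$ and
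$k(\bet\mid\bet')\ge\delta\,\pi(\bet\mid\by)$ for all $\bet,\bet'\in\cC$. The
chain $\Psi$ is uniformly ergodic, with
\[
|K^n(\bet',B)-\Pi(B)|\le(1-\delta)^n
\]
for every $\bet'\in\cC$, every Borel set $B$ and every $n\ge1$.
\end{theorem}

\begin{theorem}\label{thm2}
Under the same assumptions,
$\int e^{\mathbf{t}^\top\bet}\pi(\bet\mid\by)\,d\bet<\infty$ for every
$\mathbf{t}\in\R^d$.
\end{theorem}

These statements contain Theorems~1 and~2 of \citet{ren}, whose argument for
Theorem~1 also assumes convex $\xi_i$ and $s_j\ge1$. For a uniformly ergodic
chain and a function $f$ with $\int f^2\,d\Pi<\infty$, the ergodic averages of
$f$ obey a central limit theorem from any initial distribution
\citep[Corollary~5]{jones}. By Theorem~\ref{thm2}, this applies to every
polynomial in $\bet$, and in particular to the values of a fitted spline.

The shorter proof loses nothing in the rate. When $\cC$ has nonempty interior,
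let $\phi$ be the untruncated
$\mathrm{N}(\bb+\bA_0^{-1}\bM^\top\by,\bA_0^{-1})$ density. In our notation, the
minorization constant found by \citet{ren} is
\[
\delta_0=\int_{\cC}\phi(\bet)\prod_{i=1}^N\ell_i(\bet)
\prod_{j=1}^J\Big(\frac{b_0}{b_0+\|\bu_j\|^2/2}\Big)^{s_j}d\bet .
\]
The following comparison is not used in proving the theorems.

\begin{proposition}\label{prop}
In the setting of Theorem~\ref{thm1}, if $\cC$ has nonempty interior and every
$s_j\ge1$, then $\delta\ge\delta_0/\int_{\cC}\phi\ge\delta_0$.
\end{proposition}

All three results are proved in the final section.

\section{Illustrative examples}

Theorem~\ref{thm1} covers logistic regression, with $\xi_i(x)=\log(1+e^x)$;
Poisson regression, with $\xi_i(x)=e^x$; the normal linear model, with
$\xi_i(x)=x^2/2$; and the exponential hazards model with follow-up times $t_i$,
with $\xi_i(x)=t_ie^x$. The logistic case includes proportional odds regression
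for current status data with a monotone baseline.

The proof also applies to the P\'olya-Gamma sampler \citep{polson} for binomial
responses with $n_i$ trials. Replace $y_i$ by $y_i-n_i/2$ in $g$, give $\omega_i$
the $\mathrm{PG}(n_i,0)$ distribution under $\nu$, and replace the $i$th
indicator in \eqref{weight} by $\exp\{-\omega_i(\bmm_i^\top\bet)^2/2\}$. For
$\cC=\R^d$, the product $g(\bet)w_{\bet}(\bv)\nu(\bv)$ is then proportional to the
augmented posterior in equation~(6) of \citet{wang}; allowing the gamma
hyperparameters to depend on $j$ changes only $\nu$. The new factors lie in
$(0,1]$ and are nonincreasing in $\omega_i$, which is all that the proof needs.
This recovers the uniform ergodicity theorems of \citet{choi} and \citet{wang},
the latter without the condition $s_j\ge1$.

\section{Discussion}

The constant $\delta$ is the acceptance probability of a rejection sampler that
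proposes $\bet\sim g$ and $\bv\sim\nu$ independently and accepts with probability
$w_{\bet}(\bv)$. Theorem~\ref{thm1} thus says that, from any state, one Gibbs
iteration is a mixture that gives this much weight to an exact posterior draw.
The form of the gamma prior plays no part: its role is only to make $\nu$ a
product probability density with $\tau_j\ge\tau_0$.

The result shares the limitations of the original theorem. The constant $\delta$
can be extremely small, so the bound need not give a practical run length. The
truncated normal draw in \eqref{sampler} is assumed to be exact. Finally,
$\tau_0>0$ is what guarantees that $g$ is a probability density, and we make no
claim for untruncated gamma priors.

\section*{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm1}]
For $\bet\in\cC$ we have $0<\ell_i(\bet)\le1$. Hence $0\le w_{\bet}\le1$ on the
support of $\nu$ and $\E_\nu(w_{\bet})>0$, so $0<\delta\le1$. Since
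$(\bet-\bb)^\top\{\bA(\bta)-\bA_0\}(\bet-\bb)=\sum_j(\tau_j-\tau_0)\|\bu_j\|^2$,
the joint density \eqref{joint} equals $g(\bet)w_{\bet}(\bv)\nu(\bv)/\delta$.
Therefore
\begin{equation}\label{three}
\pi(\bet\mid\by)=\frac{g(\bet)\E_\nu(w_{\bet})}{\delta},\qquad
\pi(\bv\mid\bet',\by)=\frac{w_{\bet'}(\bv)\nu(\bv)}{\E_\nu(w_{\bet'})},\qquad
\pi(\bet\mid\bv,\by)\ge g(\bet)w_{\bet}(\bv).
\end{equation}
The inequality holds because the omitted normalizing constant
$\int g(\bet)w_{\bet}(\bv)\,d\bet$ is at most one. (If it is zero, the left side
is $g(\bet)$ by convention.)

If $f$ and $h$ are bounded and nonincreasing, and $X,X'$ are independent copies
of a real random variable, then
\begin{equation}\label{cheb}
\E\{f(X)h(X)\}-\E f(X)\,\E h(X)
=\tfrac12\E\big[\{f(X)-f(X')\}\{h(X)-h(X')\}\big]\ge0 .
\end{equation}
By \eqref{weight}, both $w_{\bet}$ and $w_{\bet'}$ are products of nonnegative
nonincreasing factors, one for each coordinate of $\bv$. These coordinates are
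independent under $\nu$. Applying \eqref{cheb} in each coordinate and multiplying
gives $\E_\nu(w_{\bet}w_{\bet'})\ge\E_\nu(w_{\bet})\E_\nu(w_{\bet'})$. Thus, by
\eqref{three},
\[
k(\bet\mid\bet')
\;\ge\;g(\bet)\,\frac{\E_\nu(w_{\bet}w_{\bet'})}{\E_\nu(w_{\bet'})}
\;\ge\;g(\bet)\,\E_\nu(w_{\bet})
\;=\;\delta\,\pi(\bet\mid\by).
\]

The rate follows by Doeblin's classical argument \citep[see][Theorem~8]{roberts},
which we include for completeness. The kernel
$Q(\bet',\cdot)=K(\bet',\cdot)-\delta\Pi$ is nonnegative with total mass
$1-\delta$. Since $\Pi K=\Pi$, induction gives $K^n=Q^n+\{1-(1-\delta)^n\}\Pi$.
So $K^n(\bet',B)-\Pi(B)=Q^n(\bet',B)-(1-\delta)^n\Pi(B)$ is a difference of two
numbers in $[0,(1-\delta)^n]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
By \eqref{three}, $\pi(\bet\mid\by)\le g(\bet)/\delta$, and the truncated normal
density $g$ has a finite moment generating function everywhere.
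\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $X$ be gamma with shape $s_j$ and rate $b_0$. Under $\nu$, the density of
$\tau_j-\tau_0$ relative to that of $X$ is proportional to
$h(x)=(1+\tau_0/x)^{s_j-1}$. This function is nonincreasing and $\E h(X)<\infty$,
so \eqref{cheb} still holds for bounded nonincreasing $f$. For $\lambda\ge0$ it
gives
\[
\E_\nu\,e^{-\lambda(\tau_j-\tau_0)}
=\frac{\E\{e^{-\lambda X}h(X)\}}{\E h(X)}
\ge\E\,e^{-\lambda X}=\Big(\frac{b_0}{b_0+\lambda}\Big)^{s_j}.
\]
Take $\lambda=\|\bu_j\|^2/2$ and substitute in \eqref{weight}, using
$\E_\nu\,\I\{\omega_i\le\ell_i(\bet)\}=\ell_i(\bet)$ and $g=\phi/\int_{\cC}\phi$
on $\cC$.
\end{proof}

\end{document}
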